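# Sharp Thresholds for Posterior Sampling in Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-conditioned word-topic matrix makes it easy to estimate the topic proportions of a document: if $r$ topics are present, about $r^2$ words are enough. We ask how long the document must be before one can sample from the posterior. We consider documents of length $n=r^\gamma$ drawn from the model itself. For the uniform $r$-sparse prior, we give polynomial-time samplers when $\gamma<1$ and when $\gamma>4$, and we show under a standard lattice assumption that none exists when $1<\gamma<4$. For the Dirichlet prior of total mass $r$, sampling takes polynomial time when $\gamma<1$, and under a subexponential lattice assumption it does not for any $\gamma>1$. The sampler for short documents is a form of collapsed Gibbs sampling and works for every topic matrix. The lower bounds hold for matrices with condition number at most $4$.

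## 1 Introduction

Inference in a latent variable model can mean *estimating* the hidden variables behind a datapoint, or *sampling* them from their posterior distribution. The second task is what quantifies uncertainty, and it is what the Gibbs samplers used in topic modeling are meant to accomplish (Griffiths & Steyvers, 2004).

For topic models, most guarantees concern the first task. Arora, Ge, Koehler, Ma and Moitra (2016) showed that a thresholded linear estimator recovers the topic proportions whenever a certain condition number of the topic matrix is small. They measured values between about $1.5$ and $5$ on real corpora. Bing et al. (2022) obtained rates for the maximum likelihood estimator.

Less is known about the second task. Sontag & Roy (2011) observed that the posterior is log-concave, and so can be sampled, when all Dirichlet parameters are at least $1$. Such priors do not favor sparsity. They also proved NP-hardness for very small parameters, and Tosh & Dasgupta (2019) gave further hardness results. In these reductions an adversary chooses the document. Jonasson (2017) showed that one particular chain can mix slowly when the topics are unknown too. None of this tells us what happens for a known, well-conditioned matrix and a typical document. We determine the document lengths for which that problem can be solved in polynomial time.

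### 1.1 Setup and Overview

There are $k$ topics, given by the columns of a known matrix $A\in\mathbb R^{D\times k}$. Each column is a distribution on $D$ words. To generate a document, draw topic proportions $x^*$ from a prior, and then draw $n$ independent words from $Ax^*$. We study the two priors in the experiments of Arora et al. (2016):

- The *sparse prior* picks a uniformly random set of $r$ topics and gives them uniformly random weights summing to $1$.
- The *Dirichlet prior*, as in latent Dirichlet allocation (Blei et al., 2003), has all parameters equal to $r/k$.

The *error* of a sampler is the total variation distance between its output distribution and the posterior, averaged over documents from the model.

**Estimating vs Sampling.** When the condition number $\lambda(A)$ is bounded and $x^*$ is $r$-sparse, the estimator of Arora et al. has $\ell_1$ error $O(r\sqrt{\log k/n})$. They deduce that for $n\gg r^2\log k$ the posterior concentrates in a small ball whose center we can compute. It is tempting to expect that sampling is then easy as well. In sparse linear regression, isometry conditions on the design do allow posterior sampling at every signal-to-noise ratio (Kumar et al., 2025). We will see that topic models behave differently.

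**Why Length Matters.** Here is the intuition. When $n\ll r$, few words share a topic, so two plausible explanations of a document should differ only by small local changes. Once $n\gg r$, topics contribute many words each, and word counts can impose tight arithmetic constraints on which topics occur together. A good condition number identifies the topics of weight well above $1/\sqrt n$, but the lighter ones can still hide a hard puzzle. Under the sparse prior the lightest topic has weight about $1/r^2$, so the puzzle disappears at $n\approx r^4$. The Dirichlet prior has topics at every polynomially small scale, so the puzzle persists.

**Main results.** Let $k$ and $D$ be polynomial in $r$, let $\lambda(A)\le4$, and let $n\approx r^\gamma$ for a constant $\gamma$. The complexity of sampling with small constant error is as follows.

| Prior | $\gamma<1$ | $1<\gamma<4$ | $\gamma>4$ |
|---|---|---|---|
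| Sparse | polynomial | hard | polynomial |
| Dirichlet | polynomial | hard | hard |

The first column is Theorem 3.1, which assumes nothing about $A$. Its main ingredient is a percolation bound for two independent samples from the posterior. We turn this into a mixing bound using the complementary encoding of Jerrum & Sinclair (1989), and we combine annealing with a weak Poincaré inequality as in Huang et al. (2025). Adding words to a Gibbs sampler one at a time was proposed by Canini et al. (2009). The sampler for $\gamma>4$ (Theorem 4.1) is a short consequence of known tools.

The hard entries are Theorem 5.2. They assume the hardness of the short integer solution problem, against polynomial time for the sparse prior and against subexponential time for the Dirichlet prior. In these cases every polynomial-time sampler has error $1-o(1)$. In particular, for the sparse prior with $2<\gamma<4$, the posterior can be located to within $o(1)$ but cannot be sampled.

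Gupta et al. (2024) proved cryptographic hardness of posterior sampling in a different model by building a one-way function into the prior. Here the prior is fixed, and we control only the matrix. Our reduction is closer to the lattice-based lower bounds for sparse regression and vector balancing of Gupte et al. (2024) and Vafa & Vaikuntanathan (2025). We borrow from that line of work the idea that a near-cancellation among random real vectors solves a lattice problem.

## 2 Notations and Setup

Throughout, $2\le r<k$. We write $w=(w_1,\dots,w_n)$ for the document and $y\in\mathbb R^D$ for its word counts. Each word can be generated by drawing a *label* $z_i\in[k]$ from $x^*$ and then drawing $w_i$ from column $z_i$ of $A$. We write $z_{-i}$ for the labels other than $z_i$, and $n_j$ for the number of labels equal to $j$.

Given $z$, the vector $x^*$ is independent of $w$ and is easy to sample. Under the Dirichlet prior it is Dirichlet with parameters $r/k+n_j$. Under the sparse prior, one completes the labels that occur to a random set of $r$ topics and uses parameters $1+n_j$ on that set. So it is enough to sample $z$ given $w$. As usual, we ignore the negligible errors caused by storing real numbers to polynomially many bits.

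**Condition Number.** The $\ell_\infty\to\ell_1$ condition number $\lambda(A)$ is the least $\lambda$ for which $\|v\|_\infty\le\lambda\|Av\|_1$ holds for all $v$. By Proposition 3.2 of Arora et al. (2016),
$$\lambda(A)=\min\Big\{\max_{i,j}|B_{ij}|\ :\ BA=\mathrm{Id}_k\Big\},$$
and a minimizer can be found by linear programming.

## 3 Sampling for Short Documents

In this section we show that any topic matrix can be handled when $n$ is somewhat smaller than $r$.

**Theorem 3.1.** *There is a constant $C$ such that the following holds for both priors, every $A$ and every $\epsilon\in(0,1/2)$. If $n\le r/(C\log(k/\epsilon))^{12}$, then the posterior can be sampled with error at most $\epsilon$ in time*
$$\mathrm{poly}(D)\cdot k^{O(\log(k/\epsilon)/\log(r/n))}.$$
*This is polynomial when $n\le r^{1-\Omega(1)}$ and $k/\epsilon\le r^{O(1)}$.*

We treat the two priors together using the language of the Chinese restaurant process. A *seating* $\xi=(\pi,z)$ consists of a partition $\pi$ of $[n]$ into *tables* and a label vector $z\in[k]^n$ that is constant on each table. Different tables may have the same label. Put $K=3k$.

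**Definition 3.2.** A distribution $P$ on $[k]^n$ is a *table law* if it has two properties.

1. It is the marginal of a distribution on seatings proportional to $\prod_{T\in\pi}c(|T|)$, where for some $\theta\in[r/(2k),1]$ we have $\theta\le c(\ell)\le\theta\,\ell!$ for all $\ell\ge1$.
2. $P(z_i=j\mid z_{-i})\ge1/K$ for all $i$, $j$ and $z_{-i}$.

**Lemma 3.3.** *Let $n\le r/2$, and let $P_0$ be the law of the labels under either prior. There is a table law $P$ with $P_0\le kP$ pointwise. Both laws can be sampled and evaluated in polynomial time. For the Dirichlet prior, $P=P_0$.*

The proof is a calculation, deferred to Appendix A. Until the last step of the proof of Theorem 3.1, labels are drawn from $P$. Let $\mu_t$ be the conditional law of the seating of all $n$ positions given only the first $t$ words. We use the same symbol for its marginal on labels.

> **Algorithm 1** (Incremental Gibbs Sampling)
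>
> **Input:** Matrix $A$, document $w$, table law $P$, number of updates $N$.
> **Output:** Labels $z$.
>
> 1. Draw $z$ from $P$.
> 2. For $t=1,\dots,n$: redraw $z_t$ from $\mu_t(\cdot\mid z_{-t})$. Then, $N$ times, pick $i\in[n]$ uniformly and redraw $z_i$ from $\mu_t(\cdot\mid z_{-i})$.

Fix $t$. Given the document, draw $\xi=(\pi,z)$ and $\xi'=(\pi',z')$ independently from $\mu_t$. Join two positions if they share a table in $\pi$ or in $\pi'$, and call the resulting connected sets *components*. For an integer $s\ge2$, let $\rho_t(w)$ be the probability that some component has at least $s$ positions. Our first step shows that this is small on average over documents, whatever the matrix.

**Lemma 3.4.** *If $\eta:=2s^6n/r\le1/2$, then $\mathbb E\,\rho_t(w)\le6k\eta^s$.*

*Proof.* Replace each word after the first $t$ by a blank that every topic emits with probability one. Write $A^{(i)}$ for the resulting emission matrix at position $i$. For nonempty $S\subseteq[n]$ define
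$$f(S)=\frac1k\sum_{j=1}^k\prod_{i\in S}A^{(i)}_{w_i,j},\qquad g(S)=k\,c(|S|)\,f(S).$$
Thus $f(S)$ is the probability of the words $w_S$ when they share one uniformly random topic. Summing $f(S)$ over the words outside a nonempty $S'\subseteq S$ gives $f(S')$.

Let $\bar r=\theta k\in[r/2,k]$. Both $(\pi,w)$ and $(\pi',w)$ have the law $Z_n^{-1}\prod_Tg(T)$, where the product is over tables and $Z_n$ is the normalizing constant. Seating $u$ given positions alone shows that $Z_n\ge\bar r^uZ_{n-u}$. Hence, for a partition $\sigma$ of a set $U$ of size $u$,
$$\Pr[\sigma\subseteq\pi\text{ and the words on }U\text{ are }w_U]\le\bar r^{-u}\prod_{T\in\sigma}g(T).\tag{1}$$
In particular, the expected number of tables of size $u$ in $\pi$ is at most $\binom nu u!\,\bar r^{1-u}\le k\eta^u$. The same holds for $\pi'$.

A *witness* consists of a set $U$, a partition $\sigma$ of $U$ with a distinguished block $U_0$, and disjoint sets $C_1,\dots,C_q\subseteq U$, subject to the following rule. Let $U_a$ be the union of $U_{a-1}$ and the blocks of $\sigma$ that meet $C_a$. Then each $C_a$ must meet both $U_{a-1}$ and its complement, and $U_q=U$. The witness *occurs* if $\sigma\subseteq\pi$ and every $C_a$ is a table of $\pi'$.

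Suppose all tables have size less than $s$ but some component has size at least $s$. Start with a table $U_0$ of $\pi$ in that component. As long as $|U_{a-1}|<s$, some table $C_a$ of $\pi'$ meets both $U_{a-1}$ and its complement. Stopping as soon as the size reaches $s$, we obtain an occurring witness with $s\le|U|\le s^2$.

Now fix a witness of size $u$. Put $O_a=C_a\cap U_{a-1}$, and let $\sigma_a$ be the set of blocks added at step $a$. Consider splitting each $C_a$ into $O_a$ and the pieces $C_a\cap T$ for $T\in\sigma_a$. This operation is injective on partitions that contain all the $C_a$, so
$$\Pr[C_1,\dots,C_q\in\pi'\mid w]\le\prod_{a=1}^q\frac{g(C_a)}{g(O_a)\prod_{T\in\sigma_a}g(C_a\cap T)}.\tag{2}$$
We may restrict to words for which every $g(C_a)$ is positive, since otherwise the left side is zero. The denominators are then positive too.

The right side of (2) depends only on $w_U$, and $\pi,\pi'$ are independent given $w$. So the probability that the witness occurs is at most the product of the right sides of (1) and (2), summed over $w_U$. In this product, the factors involving $f$ are
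$$f(U_0)\prod_{a=1}^q\left(\frac{f(C_a)}{f(O_a)}\prod_{T\in\sigma_a}\frac{f(T)}{f(C_a\cap T)}\right).$$
This is a product of conditional probabilities that generates each word of $U$ exactly once. It starts with $U_0$. At step $a$ it generates $C_a\setminus O_a$ given $O_a$, and then the rest of each new block $T$ given $C_a\cap T$. Its sum over $w_U$ is therefore at most $1$, and the matrix $A$ drops out.

Since $\bar r\le kc(\ell)\le\bar r\,\ell!$ and $\sum_a|\sigma_a|=|\sigma|-1$, the remaining factors are at most
$$\bar r^{-u}\cdot\bar r^{|\sigma|}u!\cdot u!\,\bar r^{-(|\sigma|-1)}=(u!)^2\,\bar r^{1-u}.$$
There are at most $\binom nu u^{2u}$ witnesses of size $u$. For $u\le s^2$, the probability that one of them occurs is thus at most $\bar r(u^3n/\bar r)^u\le k\eta^u$. Including the large tables, we get $\mathbb E\rho_t\le3k\sum_{u\ge s}\eta^u\le6k\eta^s$. ∎

Small components let us move from one sample to another without passing through very unlikely states. Let $v^{i\to j}$ denote the label vector $v$ with its $i$th entry changed to $j$. The Dirichlet form of the random Gibbs update is
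$$\mathcal E(F)=\frac1{2n}\sum_{i,v,j}\mu_t(v)\,\mu_t(j\mid v_{-i})\big(F(v)-F(v^{i\to j})\big)^2.$$

**Lemma 3.5.** *Let $2\le s\le k$ and $\Gamma=9k^{7s+4}$. Every function $F:[k]^n\to[0,K]$ satisfies*
$$\mathrm{Var}_{\mu_t}F\le\Gamma\,\mathcal E(F)+K^2\rho_t(w).$$

*Proof.* We have $\mathrm{Var}F=\frac12\mathbb E(F(z)-F(z'))^2$. Pairs $(\xi,\xi')$ with a component of size at least $s$ contribute at most $K^2\rho_t(w)$.

For any other pair, order the components by their least elements, and order each component increasingly. Change $z$ into $z'$ one position at a time in this order. By Cauchy–Schwarz, $(F(z)-F(z'))^2$ is at most $n$ times the sum of the squared increments of $F$.

Consider the moment just before position $i$, in component $S$, is changed. Let $v$ be the current label vector. Let $\bar v$ be its complement, which takes the entry of $z'$ wherever $v$ takes that of $z$, and conversely. The next vector on the path is $v^{i\to\bar v_i}$. Define a seating $\zeta$ with labels $v$ by using the tables of $\pi'$ on components before $S$, singletons on $S$, and the tables of $\pi$ after $S$. Define $\bar\zeta$, with labels $\bar v$, by exchanging the roles of $\pi$ and $\pi'$.

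The pairs $(\xi,\xi')$ and $(\zeta,\bar\zeta)$ have the same product of emission probabilities, and the same tables outside $S$. Therefore
$$\mu_t(\xi)\mu_t(\xi')\le(s/\theta)^{2s}\mu_t(\zeta)\mu_t(\bar\zeta).$$
They also have the same components outside $S$. So we can recover $(\xi,\xi')$ from $(\zeta,\bar\zeta,i)$ once we know $S$ and the restrictions of $\pi$ and $\pi'$ to $S$. There are at most $n^ss^{2s}$ choices for these. Hence the pairs with small components contribute at most
$$\frac n2\Big(\frac{ns^4}{\theta^2}\Big)^s\sum_{i,v,j}\mu_t(v)\,\mu_t(z_i=j)\big(F(v)-F(v^{i\to j})\big)^2.\tag{3}$$

By property 2 of a table law, $\mu_t(j\mid v_{-i})$ is always within a factor $K$ of $A^{(i)}_{w_i,j}/\sum_lA^{(i)}_{w_i,l}$. The marginal $\mu_t(z_i=j)$ is an average of these conditional probabilities, so it is at most $K^2\mu_t(j\mid v_{-i})$ for every $v$. Thus (3) is at most $n^2K^2(ns^4/\theta^2)^s\mathcal E(F)$. The lemma follows because $n$, $s$ and $1/\theta$ are at most $k$. ∎

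*Proof of Theorem 3.1.* Suppose stage $t$ of Algorithm 1 starts from an exact sample of $\mu_{t-1}$. After $z_t$ is redrawn, the density of $z$ with respect to $\mu_t$ is
$$F_0(z)=\frac{\mathbb E_{\mu_{t-1}}\psi}{\psi(z_{-t})},\qquad\text{where }\psi(z_{-t})=\sum_jP(z_t=j\mid z_{-t})A_{w_t,j}.$$
By property 2, $0\le F_0\le K$.

The Gibbs kernel $G$ is an average of orthogonal projections in $L^2(\mu_t)$, so $0\preceq G\preceq I$. The densities $F_l=G^lF_0$ stay in $[0,K]$, and
$$\mathrm{Var}F_l-\mathrm{Var}F_{l+1}=\langle F_l,(I-G^2)F_l\rangle\ge\mathcal E(F_l)\ge\frac{\mathrm{Var}F_l-K^2\rho_t}{\Gamma}.$$
It follows that $\mathrm{Var}F_N\le K^2(e^{-N/\Gamma}+\rho_t)$. The total variation distance to $\mu_t$ is at most $\sqrt{\mathrm{Var}F_N}$, and the errors of the $n$ stages add. By Lemma 3.4 and Jensen's inequality, the error of Algorithm 1 under $P$ is at most
$$\epsilon':=nK\sqrt{e^{-N/\Gamma}+6k\eta^s}.$$

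Take $s=\lceil C'\ln(k/\epsilon)/\ln(r/n)\rceil$ and $N=\lceil C'\Gamma\ln(k/\epsilon)\rceil$. If $C$ is large in terms of $C'$, then $2s^6\le\sqrt{r/n}$, so $s\le k$ and $\eta\le\sqrt{n/r}\le1/2$. By the choice of $C'$, we can make $\epsilon'$ smaller than any fixed power of $\epsilon/k$.

It remains to pass from $P$ to $P_0$. Run Algorithm 1 up to $R=\lceil(4k/\epsilon)\ln(4/\epsilon)\rceil$ times, accept an output $z$ with probability $P_0(z)/(kP(z))$, and keep the first one accepted. If the runs were exact, an accepted output would follow the true posterior. Each run would be accepted with probability $P_0(w)/(kP(w))$, where $P_0(w)$ and $P(w)$ are the probabilities of the document under the two laws.

The documents for which this acceptance probability is below $\epsilon/(4k)$ have total $P_0$-probability at most $\epsilon/4$. For any other document, all $R$ runs are rejected with probability at most $\epsilon/4$. Since $P_0(w)\le kP(w)$, the inexactness of the runs adds at most $Rk\epsilon'\le\epsilon/2$. Finally, we draw $x$ given $z$ as in Section 2. ∎

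## 4 Sampling for Long Documents

For the sparse prior, sampling becomes easy again once a linear estimator can see the lightest topic.

**Theorem 4.1.** *Let $\epsilon\in(0,1/2)$ and $n\ge128\,\lambda(A)^2r^4\ln(8k/\epsilon)/\epsilon^2$. Under the sparse prior, the posterior can be sampled with error at most $\epsilon$ in time polynomial in $D$, $k$ and $n$.*

We use the standard fact that a log-concave density on a regular simplex can be sampled to total variation error $\epsilon$ in time polynomial in the dimension, the diameter, the Lipschitz constant of its logarithm, and $1/\epsilon$ (Applegate & Kannan, 1991; Lovász & Vempala, 2006).

*Proof.* Let $u=\epsilon/(4r^2)$. Each of the $r$ weights has density at most $r$, so all are at least $u$ except with probability $\epsilon/4$. Let $B$ be an optimal left inverse and $\hat x=By/n$, as in Arora et al. (2016). By Hoeffding's inequality, $\|\hat x-x^*\|_\infty<u/2$ except with probability $2k\exp(-nu^2/(8\lambda(A)^2))\le\epsilon/4$.

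Let $\hat R=\{j:\hat x_j>u/2\}$. Let $\mathcal F$ be the set of probability vectors supported on $\hat R$ whose entries there are at least $u$. Then $\mathcal F$ depends only on $w$, and $\Pr[x^*\notin\mathcal F]\le\epsilon/2$. Conditioning the posterior on $\mathcal F$ changes it by $\Pr[x^*\notin\mathcal F\mid w]$ in total variation, which is at most $\epsilon/2$ on average.

If $|\hat R|\ne r$ or the likelihood vanishes on $\mathcal F$, that conditional probability is $1$ and we may output anything. Otherwise the conditioned posterior has log-density $\sum_i\ln(Ax)_{w_i}$ on $\mathcal F$, up to a constant. This function is concave, and its partial derivatives are at most $n/u$. We sample from it with error $\epsilon/2$. ∎

## 5 Computational Lower Bounds

In this section we show that the exponents $1$ and $4$ cannot be improved. The *short integer solution* problem (SIS) in dimension $d$ has as input a prime $Q\le\mathrm{poly}(d)$ and a uniformly random matrix over $\mathbb Z_Q$ with $d$ rows and $\mathrm{poly}(d)$ columns. The goal is to find a nonzero integer vector of Euclidean norm at most $Q/d^2$ in its kernel modulo $Q$.

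**Assumption 5.1.** *(Weak form.) For all such parameters, every randomized $\mathrm{poly}(d)$-time algorithm solves SIS with probability $o(1)$. (Strong form.) The same holds for time $2^{O(d^{2/3})}$.*

Each form follows from the corresponding worst-case hardness of approximating the shortest independent vectors problem within polynomial factors (Ajtai, 1996; Micciancio & Regev, 2007; Gentry et al., 2008).

**Theorem 5.2.** *Fix $\beta\in(0,1)$. Let $r\to\infty$ through powers of two, and let $n=n(r)$ be computable in time $\mathrm{poly}(r)$. Suppose that either*

1. *the prior is sparse, $r^{1+\beta}\le n\le r^{4-\beta}$, and the weak form of Assumption 5.1 holds; or*
2. *the prior is Dirichlet, $r^{1+\beta}\le n\le r^{O(1)}$, and the strong form holds.*

*Then there are an efficiently samplable random matrix $A$ with $k=r^4$, $D=O(k)$ and $\lambda(A)\le4$, and a polynomial-time test on triples $(A,w,x)$, with the following properties. The true vector $x^*$ passes the test with probability $1-o(1)$. The output of any polynomial-time algorithm given $(A,w)$ passes with probability $o(1)$.*

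*Consequently, every polynomial-time sampler has error $1-o(1)$ on average over $A$.*

**The Hard Instance.** Let $h=\log_2r$. A topic is a pair $(b,a)$, consisting of a *family* $b\in[r^3]$ and a *tag* $a\in\{0,1\}^h$. The families are divided into $M$ equal *groups*. Each family has a matrix $V_b\in[0,1]^{d\times h}$ with independent uniform entries. Let $H$ be a $k\times k$ Hadamard matrix with entries $\pm1$. Topic $j=(b,a)$ emits four kinds of words.

| Word | Probability |
|---|---|
| the family word $b$ | $\frac18$ |
| sign word $(i,\varepsilon)$, for $i\in[k]$ and $\varepsilon=\pm1$ | $\frac1{4k}\big(1+\frac12\varepsilon H_{ij}\big)$ |
| check word $(g,i)$, for $g\in[M]$ and $i\in[d]$ | $\frac1{8d}\big(\frac1M+\mathbf 1[b\in g]\,\frac{(V_ba)_i}h\big)$ |
| one filler word | the rest, which is at least $\frac18$ |

The sign words are a version of the dense example in Section 6 of Arora et al. (2016). They make $A$ well conditioned. Indeed, the matrix with entries $B_{j,(i,\varepsilon)}=4\varepsilon H_{ij}$, and zeros elsewhere, satisfies $BA=\mathrm{Id}_k$. The family words reveal the weights of the families. The check words of each group reveal a noisy linear hash of its tags.

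We use the parameters
$$\nu=\sqrt{n/M},\qquad\Delta=\nu/n,\qquad\tau=d^{12}\Delta,\qquad m=\lceil(d/h)\ln^2d\rceil.$$
Up to powers of $d$, the number $\Delta$ is the smallest weight that the check words can detect. The remaining parameters depend on the prior.

- *Sparse prior.* Take $d=\lfloor r^{\beta/64}\rfloor$ and $N=r$. Let $M$ be the largest power of two with $r^2\tau/M\ge d^2$. Since $\tau/M$ is proportional to $M^{-3/2}$, we have $r^2\tau/M\le3d^2$ and $M=\Theta((r^4d^{20}/n)^{1/3})$. The upper bound on $n$ gives $M=\Omega(d^{28})$, and the lower bound gives $M=O(r/d^{14})$.
- *Dirichlet prior.* Take $d=\lfloor h^{3/2}\rfloor$, $N=2d$ and $M=r$.

In both cases, for large $r$,
$$h=o(d),\quad m\le d^2/2,\quad d^{26}\le M\le r,\quad\nu\ge d,\quad r\tau=o(1),\quad N\le\mathrm{poly}(d).\tag{4}$$

For a vector $x$, let $x_b=\sum_ax_{b,a}$ be the weight of family $b$. Let $a_b(x)$ be the tag of its heaviest topic, with ties broken in a fixed way. Call the family *heavy* if $x_b>\Delta$, and *light* otherwise. We need a group that has many families somewhat above the detection level and an empty range of weights beneath them.

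**Lemma 5.3.** *With probability $1-o(1)$, the vector $x^*$ has the following properties.*

*(a) The topics that are not the heaviest in their families have total weight at most $1/n$.*

*(b) Every group has total weight at most $d/M$.*

*(c) In some group, the light families have total weight at most $\Delta$; there are at most $N$ heavy families, and they satisfy $\sum_b1/x^*_b\le d^3/\tau$; and at least $m$ heavy families have weight at most $\tau$.*

The proof is in Appendix B. Under the sparse prior a typical group satisfies (c). Under the Dirichlet prior such a group is rare, but one of the $r$ groups will do. We call the first group satisfying (c) the *special* group. We let $J$ be its first $m$ heavy families of weight at most $\tau$.

The test asks whether the tags of $x$ explain the check words. Writing $y_b$ and $y_{g,i}$ for the counts of family words and check words, it accepts if
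$$\Big|\,d\,y_{g,i}-\frac n{8M}-\sum_{b\in g}y_b\frac{(V_b\,a_b(x))_i}h\Big|\le d^2\nu\quad\text{for all }g\text{ and }i.\tag{5}$$
The matrices $V_b$ can be read off from $A$.

**Lemma 5.4.** *The vector $x^*$ passes the test with probability $1-o(1)$.*

*Proof.* Fix $A$ and an $x^*$ satisfying (a) and (b). Apart from the constant $n/(8M)$, the expression inside (5) is a sum of $n$ independent terms in $[-1,d]$, one for each word. The mean of the whole expression is
$$\frac n8\sum_{b\in g}\sum_ax^*_{b,a}\frac{(V_ba-V_ba_b(x^*))_i}h,$$
which has absolute value at most $1/8$ by (a). By (b), each term has second moment at most $\frac d8\cdot\frac{1+d}M+\frac d{8M}\le d^2/M$. So the total variance is at most $d^2\nu^2$. Since $\nu\ge d$, Bernstein's inequality bounds the failure probability by $2e^{-\Omega(d^2)}$. A union bound over the $Md$ constraints finishes the proof. ∎

Next we show that the document does not determine the tags in $J$.

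**Lemma 5.5.** *Let $x'$ be the output of any algorithm given $(A,w)$. The probability that (c) holds and $a_b(x')=a_b(x^*)$ for all $b\in J$ is $o(1)$.*

*Proof.* Both priors are invariant under permutations of the topics, while (c) and $J$ depend only on the family weights. So we may generate $x^*$ in two steps. First draw $x^0$ from the prior. Then, for each $b\in J$, add an independent uniform $t_b\in\{0,1\}^h$ modulo $2$ to all tags in family $b$. Fix $A$ and $x^0$. The heaviest topic of a heavy family is almost surely unique, so guessing the tags amounts to guessing $t$.

Let $p_t=Ax^*$, and let $x^J$ be the restriction of $x^*$ to the families in $J$. These families contribute an amount $\phi_i/(8d)$ to the probability of the $i$th check word of the special group, where
$$\phi_i=\sum_{b\in J}\sum_ax^*_{b,a}\frac{(V_ba)_i}h\in[0,m\tau].$$
Define a distribution $q_t$ by changing $p_t$ in two ways. On the sign words, replace $Hx^*$ by $H(x^*-x^J)$. On these check words, round each $\phi_i$ down to a multiple of $\Delta$, and give the lost mass to the filler word. As $t$ varies, $q_t$ takes at most $(md^{12}+1)^d$ values.

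Under $q_t$, sign words have probability at least $1/(8k)$, check words at least $1/(8dM)$, and the filler at least $1/8$. Using $\|Hx^J\|_2^2=k\|x^J\|_2^2\le km\tau^2$ and (4), we get
$$n\,\chi^2(p_t\,\|\,q_t)\le n\Big(\frac{m\tau^2}4+\frac{M\Delta^2}8+\frac{\Delta^2}8\Big)\le\frac{md^{24}}{4M}+\frac14\le1.$$
Now compare $p_t^{\otimes n}$ with the uniform mixture of the distinct laws $q_t^{\otimes n}$, as in Yang & Barron (1999). This bounds the mutual information by
$$I(t;w)\le d\ln(md^{12}+1)+1=O(d\log d).$$
The vector $t$ consists of $mh\ge d\ln^2d$ uniform bits. By Fano's inequality, it can be guessed with probability only $O(1/\log d)$. ∎

An algorithm that passes the test must therefore find a second choice of tags with almost the same hash. We turn this into a solution of SIS.

*Proof of Theorem 5.2.* Suppose a polynomial-time algorithm passes the test with probability $p=p(r)$. Let $L=d^6\nu$, and let $Q$ be a prime between $d^3Nh$ and $2d^3Nh$.

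Take an SIS instance with $Nh+d$ columns. Its last $d$ columns form an invertible matrix with probability $1-o(1)$. Multiplying by the inverse preserves the kernel and puts the instance in the form $[W_1|\cdots|W_N|\mathrm{Id}_d]$, where the $W_l\in\mathbb Z_Q^{d\times h}$ are independent and uniform. The reduction has four steps.

1. Draw $x^*$ and the labels, and decide which positions hold family words. This determines the counts $y_b$ without using the matrices $V_b$. Abort unless (c) holds and $y_b\ge nx_b^*/16$ for every heavy family of the special group. Let $\mathcal H$ be the set of these families, and assign each one its own block, denoted $W_b$.
2. For $b\in\mathcal H$, put $\psi_b(u)=\lfloor Qy_bu/L\rfloor$. Draw each entry of $V_b$ uniformly from those $u\in[0,1]$ for which $\psi_b(u)$ is congruent modulo $Q$ to the corresponding entry of $W_b$.
3. Draw all other $V_b$ uniformly and form $A$. Generate the remaining words from their conditional distributions.
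4. Run the algorithm on $(A,w)$ to obtain $x'$.

We first check that this simulates the true experiment. Under (c), each $y_b$ with $b\in\mathcal H$ is binomial with mean $nx_b^*/8\ge d^9\nu/8$. By Lemma 5.3 and a Chernoff bound, step 1 aborts with probability $o(1)$.

The function $\psi_b\bmod Q$ has period $L/y_b<1$, and it is exactly uniform over each full period. For uniform $u\in[0,1]$, its value is therefore within $L/y_b$ of uniform in total variation. It follows that each entry drawn in step 2 is within $L/y_b$ of uniform on $[0,1]$. Conditionally on step 1, the total discrepancy is at most
$$dh\sum_{b\in\mathcal H}\frac L{y_b}\le d^2\cdot d^6\nu\cdot\frac{16d^3}{n\tau}=\frac{16}d.$$
So $(A,x^*,w,x')$ has the correct joint law up to $o(1)$.

Put $v_b=a_b(x^*)-a_b(x')\in\{0,\pm1\}^h$. With probability at least $p-o(1)$, all of the following hold:

- Both $x^*$ and $x'$ pass the test, by Lemma 5.4.
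- Some $v_b$ with $b\in\mathcal H$ is nonzero, by Lemma 5.5.
- The light families of the special group have $\sum_by_b\le d\nu$. This follows from Markov's inequality, since the mean is at most $\nu/8$.

Subtract the two instances of (5) for the special group, and bound the contribution of the light families. This gives
$$\Big\|\sum_{b\in\mathcal H}y_bV_bv_b\Big\|_\infty\le2hd^2\nu+hd\nu\le3d^3\nu.$$
Let $e=\sum_{b\in\mathcal H}\psi_b(V_b)v_b\in\mathbb Z^d$, where $\psi_b$ acts entrywise. Then $e\equiv\sum_{b\in\mathcal H}W_bv_b\pmod Q$, and
$$\|e\|_\infty\le\frac QL\cdot3d^3\nu+Nh\le\frac{4Q}{d^3}.$$
Form the vector whose blocks are $v_b$ for $b\in\mathcal H$, zero on the unused blocks, and $-e$ on the last $d$ coordinates. It is nonzero and lies in the kernel. Its norm is at most $\sqrt{Nh}+4Q/d^{5/2}\le Q/d^2$.

We have solved SIS with probability $p-o(1)$ in time $\mathrm{poly}(r)$. This time is $\mathrm{poly}(d)$ for the sparse prior and $2^{O(d^{2/3})}$ for the Dirichlet prior. For large $r$ the dimension $d$ determines $r$, so Assumption 5.1 applies and gives $p=o(1)$.

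Finally, an exact posterior sample has the same joint law with $(A,w)$ as $x^*$, so it passes the test with probability $1-o(1)$. The average total variation error is at least the difference between the two passing probabilities. ∎

## 6 Conclusion

We have determined, up to factors $r^{o(1)}$ and under lattice assumptions, the document lengths at which a bounded condition number guarantees polynomial-time posterior sampling. For the sparse prior the thresholds are $r$ and $r^4$, and the length $r^2$ that suffices for estimation lies strictly between them. For the Dirichlet prior, $r$ is the only threshold among polynomial lengths.

The lower bounds concern total variation distance and specially designed matrices, and they say nothing about any particular corpus. For the Dirichlet prior our reduction encodes only a lattice problem of polylogarithmic dimension, so a quasi-polynomial sampler remains possible. The exponent in Theorem 3.1 also grows as $n$ approaches $r$, and we do not know whether a fixed polynomial suffices for $n\le cr$ with a small constant $c$.

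## A Missing proofs in Section 3

*Proof of Lemma 3.3.* Write $(a)_l$ and $a^{(l)}$ for falling and rising factorials. By the exponential formula, the weights $c$ induce a law on labels proportional to $\prod_j\Phi(n_j)$, where
$$\sum_{l\ge0}\Phi(l)\frac{X^l}{l!}=\exp\Big(\sum_{\ell\ge1}c(\ell)\frac{X^\ell}{\ell!}\Big).$$

For the Dirichlet prior, take $\theta=r/k$ and $c(\ell)=\theta(\ell-1)!$. The series is $(1-X)^{-\theta}$, so $\Phi(l)=\theta^{(l)}$. This gives exactly the law $P_0$.

For the sparse prior, take
$$\theta=\frac{r(r+1)}{r(r+1)+(k-r)(r+n)},\qquad c(\ell)=(\ell-1)!\,\big(1-(1-\theta)^\ell\big).$$
The denominator of $\theta$ is at most $k(r+n)$, so $r/(2k)\le\theta<1$. Also $\theta\le c(\ell)\le\theta\,\ell!$. The series is $1+\theta X/(1-X)$, so $P(z)\propto\theta^b\prod_jn_j!$, where $b$ is the number of distinct labels in $z$.

The sparse prior with support size $\ell$ has label law
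$$P^{[\ell]}(z)=\frac{(\ell)_b}{(k)_b}\cdot\frac{\prod_jn_j!}{\ell^{(n)}}.$$
The $b$th factorial moment of a binomial variable with parameters $k$ and $\theta$ is $(k)_b\theta^b$. Hence $P=\sum_{\ell=1}^k\omega_\ell P^{[\ell]}$, where the mixing weights satisfy
$$\omega_\ell\propto\binom k\ell\theta^\ell(1-\theta)^{k-\ell}\ell^{(n)},\qquad\frac{\omega_{\ell+1}}{\omega_\ell}=\frac\theta{1-\theta}\cdot\frac{k-\ell}{\ell+1}\cdot\frac{\ell+n}\ell.$$
The ratio decreases in $\ell$ and equals $1$ at $\ell=r$. So $\omega_r$ is a largest weight, $\omega_r\ge1/k$, and $P_0=P^{[r]}\le kP$. These formulas also let us sample and evaluate both laws.

It remains to check property 2. Let $n_j$ now count the labels in $z_{-i}$. In the Dirichlet case, the conditional probability of $z_i=j$ is proportional to $\theta+n_j$. In the sparse case, it is proportional to $\theta$ if $n_j=0$ and to $n_j+1$ otherwise. In both cases each of these numbers is at least $\theta$, and their sum is at most $\theta k+2n\le3\theta k$. ∎

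## B Missing proofs in Section 5

*Proof of Lemma 5.3.* We represent both priors by normalizing independent variables.

For the sparse prior, draw $r$ topics independently and uniformly, and give them independent exponential masses of mean one. They lie in distinct families except with probability $1/r$, so this changes the law of $x^*$ by only $o(1)$.

For the Dirichlet prior, give every topic an independent Gamma mass with shape $\alpha=r/k=r^{-3}$.

In both cases $x^*$ is the vector of masses divided by their sum. The sum lies in $[r/2,2r]$ with probability $1-o(1)$.

**Property (b).** The mass $Y$ of a fixed group has $\mathbb Ee^{Y/2}$ equal to $(1+1/M)^r$ in the sparse case and $2^{r/M}$ in the Dirichlet case. Both are at most $e^{r/M}$. Since $M\le r$, we get $\Pr[Y>dr/(2M)]\le e^{1-d/4}$. A union bound over the groups proves (b), because $\log r=o(d)$.

**Properties (a) and (c) for the sparse prior.** Property (a) holds when the families are distinct. We show that the first group satisfies (c). Each of the $r$ topics falls in it with probability $1/M$, independently of the weights. Each weight has density $(r-1)(1-u)^{r-2}\le r$. Recall that $d^2\le r^2\tau/M\le3d^2$.

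The expected number of chosen topics in the group with weight below $\tau/d^3$ is at most $3/d$. If there are none, every light family has weight zero, since $\tau/d^3>\Delta$. There are at most $r=N$ heavy families. The expected sum of the reciprocals of the group's weights above $\tau/d^3$ is at most
$$\frac{r^2}M\ln\frac{d^3}\tau=O\Big(\frac{d^2\log r}\tau\Big)=o\Big(\frac{d^3}\tau\Big),$$
so Markov's inequality gives the required bound.

Finally, let $X$ count the chosen topics in the group with weight at most $\tau$. Since $r\tau=o(1)$, we have $\mathbb EX=(1-o(1))r^2\tau/M\ge(1-o(1))d^2$. The indicators in $X$ are pairwise negatively correlated, because $(1-2\tau)^{r-1}\le(1-\tau)^{2(r-1)}$. Thus $\mathrm{Var}X\le\mathbb EX$, and Chebyshev's inequality gives $X\ge d^2/2\ge m$ with probability $1-o(1)$.

**Properties (a) and (c) for the Dirichlet prior.** Each mass has density $(1+o(1))\,\alpha u^{\alpha-1}e^{-u}$. It therefore exceeds $1/(nk)$ with probability $O(\alpha\log r)$. The probability that some family contains two such masses is at most
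$$r^3\cdot r^2\cdot O(\alpha\log r)^2=o(1).$$
If no family does, then (a) holds.

Put $t=r\tau/4$ and $t_0=r\Delta/d$. Then $1/(nk)<t_0<t/2$, $t=o(1)$ and $t/t_0=d^{13}/4$. Each group has $1/\alpha$ topics. Call a group *lucky* if:

1. exactly $m$ of its masses lie in $[t/2,t]$, and none lies in $(t_0,t/2)$;
2. its masses in $[0,t_0]$ sum to at most $r\Delta/2$, and at most $d$ of its masses exceed $t$.

On $[t_0,t]$ the density is $(1+o(1))\alpha/u$. So a mass lies in $[t/2,t]$ with probability at least $\alpha/2$, and in $(t_0,t]$ with probability $O(\alpha\log d)$. Condition 1 therefore has probability at least
$$\binom{1/\alpha}m\Big(\frac\alpha2\Big)^m\big(1-O(\alpha\log d)\big)^{1/\alpha}\ge(2m)^{-m}d^{-O(1)}=r^{-o(1)}.$$
The last step uses $m=O(\sqrt h\log^2h)$.

Given condition 1 and the identities of those $m$ topics, the other masses are independent. They are conditioned to avoid $(t_0,t]$, which at most doubles their density. The small masses then have expected sum $O(t_0)=o(r\Delta)$. The expected number of masses above $t$ is $O(\log r)=o(d)$. So condition 2 holds with conditional probability $1-o(1)$. The $r$ groups are independent, and hence some group is lucky with probability $1-o(1)$.

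Consider a lucky group, on the event that the total mass lies in $[r/2,2r]$ and no family has two masses above $1/(nk)$. The families whose masses are all at most $t_0$ have total weight at most $\Delta$, so they are light. Every other family has weight at least $t/(4r)=\tau/16$, so it is heavy. There are at most $m+d\le N$ heavy families, and their reciprocal weights sum to at most $32d/\tau\le d^3/\tau$. The $m$ masses in $[t/2,t]$ lie in distinct families, each of weight at most $2t/r+1/n\le\tau$. This proves (c). ∎
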